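# A Short Proof of the Covering Theorem for Minimum Spanning Trees of Random Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let G be a weighted graph on n vertices, let $0<p<1$ and $c>0$, and put $b=1/(1-p)$. Goemans and Vondrák proved that if each vertex is kept independently with probability p, then some fixed set of at most $e(c+1)n\log_b n+O(n)$ edges contains the minimum spanning forest of the induced subgraph with probability greater than $1-n^{-c}$. We give a short proof, for every p and with the same leading constant, in which the edges are ranked at a single, smaller sampling rate. The same argument gives their theorem for edge sampling and matroids, where the failure probability is $O(n^{-c})$.

Two further arguments, independent of the first, lower the leading constant to the optimal $c+1$ when p and c are fixed. One applies to edge sampling and matroids for every p. The other applies to vertex sampling when b is a prime power.

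## 1 Introduction

Suppose that minimum spanning trees must be computed again and again in one network, with a different part of the network active each time. It would help to discard most of the edges in advance. In the worst case nothing can be discarded, since every edge is the minimum spanning tree of its two endpoints. Goemans and Vondrák [3, 4] showed that when the active part is random, a sparse set of edges almost always suffices.

To be precise, let $G=(V,E)$ be a weighted graph on n vertices. Ties between weights are broken by a fixed order. We write $MST(W)$ for the minimum spanning forest of $G[W]$ when $W\subseteq V$, and $MST(F)$ for that of $(V,F)$ when $F\subseteq E$. For a finite set X, the random subset $X(p)$ contains each element independently with probability p. We want a small set $Q\subseteq E$ that is likely to contain $MST(V(p))$ (the *vertex case*) or $MST(E(p))$ (the *edge case*). Throughout, $0<p<1$, $b=1/(1-p)$, and e is the base of the natural logarithm.

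**Overview of results.** Our main purpose is to give a simpler proof of the covering theorem of [3]: for every $c>0$, there is such a set Q with

$$|Q|\le e(c+1)n\log_b n+O(n).$$

The failure probability is below $n^{-c}$ in the vertex case (Theorem 2.1). It is $O(n^{-c})$ in the edge case and for matroids of rank n (Theorem 3.1). These are the guarantees of [3], and our implied constants are absolute.

The original proof ranks the edges by their probability of lying in $MST(V(p))$. It establishes a product inequality for monotone events and iterates it into a boosting lemma. It then counts the edges above each of a sequence of probability thresholds, using a different sampling rate for each threshold. Finally, it cuts the ranking into blocks and sums over the blocks.

We choose Q differently. We view $V(p)$ as a union of k independent sparse samples, for one value of k, and rank the edges by their probability x of having no lighter bypass in *one sparse sample*. The numbers x have a small sum, because a forest has few edges. An edge of $MST(V(p))$ has no lighter bypass in any of the samples, an event of probability $x^k$. So the theorem reduces to bounding the tail of $\sum x^k$ in terms of $\sum x$, which takes one line. No thresholds or blocks are needed, and there is only one auxiliary sampling rate.

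Sections 2 and 3 contain the whole proof. Section 4 is a supplement. It shows that for fixed p and c, a set of $(c+1+o(1))n\log_b n$ elements suffices for matroids, and also in the vertex case if b is a prime power. The latter includes the uniform case $p=1/2$. Section 5 gives a matching lower bound. We do not determine the best constant in the vertex case for other values of b.

**Literature discussion.** The only earlier proof of the vertex case that we know is that of Goemans and Vondrák. Statement numbers below refer to their extended abstract [3]. Both probabilistic observations in our main proof occur in theirs. Our inequality (2.2) is the forest count inside their Lemma 2.5. Our inequality (2.3) is the standard sprinkling step behind their Lemmas 2.2 and 2.3, and amounts to their boosting inequality read in the other direction. We prove both directly. Our estimates of the parameters also follow [3]. The simplification lies in the choice of Q, which lets each observation be used just once.

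The forest count is a form of the sampling lemma of Karger, Klein and Tarjan [7]. Its vertex version was recently used by Hajiaghayi and Mittal [5] to cover the minimum spanning forests of all induced subgraphs by a list of sparse graphs. Our Lemma 2.1 is a standard estimate from sparse approximation, usually associated with Stechkin; see [2, Section 2.1].

Two related results concern other guarantees. Sorkin, Steger and Zenklusen [8] found the exact bound when a given number of vertices is deleted adversarially. Dughmi, Kalayci and Patel [1] showed that about $p^{-1}\log(1/\varepsilon)$ successive greedy bases of a matroid retain a $1-\varepsilon$ fraction of the expected maximum weight of an independent subset of $E(p)$. Our Theorem 4.2 has a similar trade-off, but bounds the probability of missing any element of the optimum.

The linear forms in Theorem 4.1 are those of Kalai's hyperconnectivity matroid [6], combined with the usual linear construction of pairwise independent variables. Taking a union of sampled optima is a familiar device in stochastic optimization; see [1].

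## 2 The covering bound for induced subgraphs

Call an edge $(u,v)$ *free* for a set $S\subseteq V$ if no path of lighter edges from u to v has all its inner vertices in S. This property depends only on $S\setminus\{u,v\}$, and it passes from S to its subsets. By Kruskal's rule, $(u,v)\in MST(S)$ exactly when $u,v\in S$ and $(u,v)$ is free for S.

We need one fact about sequences.

LEMMA 2.1. *Let $x_1\ge x_2\ge\dots\ge0$ have sum at most $M$, where $M>0$, and let $k\ge2$. Then*

$$\sum_{i>\lceil eM\rceil}x_i^k\le\frac{Me^{1-k}}{k-1}.$$

*Proof.* Since $x_i\le M/i$, the sum is at most $\int_{eM}^\infty (M/t)^k\,dt=Me^{1-k}/(k-1)$. ∎

THEOREM 2.1. *For every weighted graph on n vertices, $0<p<1$ and $c>0$, there is a set $Q\subseteq E$ with*

$$|Q|\le e(c+1)n\log_b n+24n\qquad\text{and}\qquad \Pr[MST(V(p))\not\subseteq Q]<n^{-c}.$$

*Proof.* If $pn^{c+1}\le1$, take $Q=\emptyset$, since $\Pr[|V(p)|\ge2]\le pn/2<n^{-c}$. Otherwise, put

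$$k=\lceil\ln(pn^{c+1})\rceil+2,\qquad q=1-(1-p)^{1/k}.$$

The union of k independent copies of $V(q)$ is distributed as $V(p)$. The union bound and the inequality $e^t\ge1+t$ give

$$p\le kq,\qquad \frac1q=1+\frac1{b^{1/k}-1}\le1+\frac{k}{\ln b}.\tag{2.1}$$

For an edge a, let $x_a$ be the probability that a is free for $V(q)$. Let Q consist of the $\lceil en/q\rceil$ edges with the largest $x_a$, or of all edges if there are fewer.

A forest has no more edges than vertices, so

$$q^2\sum_a x_a=\mathbf E|MST(V(q))|\le qn.\tag{2.2}$$

An edge that is free for the union of the k copies is free for each of them, so

$$\Pr[a\in MST(V(p))]\le p^2x_a^k.\tag{2.3}$$

By (2.2), Lemma 2.1 applies with $M=n/q$. Using $p\le kq$ and then the choice of k, we get

$$\Pr[MST(V(p))\not\subseteq Q]\le p^2\sum_{a\notin Q}x_a^k\le\frac{p^2ne^{1-k}}{q(k-1)}\le2pne^{1-k}\le\frac2e\,n^{-c}.$$

For the size of Q, note that $k\le(c+1)\ln n+3+\ln p$, and that $3+\ln p=1+\ln(e^2p)\le e^2p\le e^2\ln b$. Hence (2.1) gives

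$$|Q|\le \frac{en}{q}+1\le e(c+1)n\log_b n+(e+e^3)n+1,$$

and $e+e^3<23$. ∎

## 3 The covering bound for matroids

Consider a weighted matroid of rank $n\ge1$ on a finite set E, and let $MB(F)$ be the minimum-weight basis of $F\subseteq E$. Call an element a *free* for F if it is not spanned by the elements of F lighter than a. This property depends only on $F\setminus\{a\}$, and it passes to subsets of F. By the greedy rule, $a\in MB(F)$ exactly when $a\in F$ and a is free for F.

THEOREM 3.1. *For every weighted matroid of rank $n\ge1$, $0<p<1$ and $c>0$, there is a set $Q\subseteq E$ with*

$$|Q|\le e(c+1)n\log_b n+4n\qquad\text{and}\qquad\Pr[MB(E(p))\not\subseteq Q]\le15\,n^{-c}.$$

*Proof.* Put $k=\lfloor(c+1)\ln n\rfloor$. If $k\le1$, then $n^c<e^2<15$ and $Q=\emptyset$ will do. Otherwise, let $q=1-(1-p)^{1/k}$, so that (2.1) holds. Let $x_a$ be the probability that a is free for $E(q)$, and let Q consist of the $\lceil en/q\rceil$ elements with the largest $x_a$, or of all elements if there are fewer. The size bound follows from (2.1).

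Now $q\sum_a x_a=\mathbf E|MB(E(q))|\le n$. Writing $E(p)$ as a union of k independent copies of $E(q)$ gives $\Pr[a\in MB(E(p))]\le px_a^k$. By Lemma 2.1, the failure probability is at most

$$\frac{pne^{1-k}}{q(k-1)}\le2ne^{1-k}\le2e^2n^{-c}<15\,n^{-c}.\qquad∎$$

The edge case follows by taking the graphic matroid of G, whose rank is less than the number of vertices. This completes the proof of the covering theorem.

## 4 Covering bounds with the optimal constant

The factor e comes from passing to a smaller sampling rate. The two arguments in this section sample only at rate p. The first produces exponentially many samples whose forests together have at most kn edges.

THEOREM 4.1. *Suppose that $b=1/(1-p)$ is a prime power. For every weighted graph on n vertices and every integer $k\ge1$, there is a set $Q\subseteq E$ with*

$$|Q|\le kn\qquad\text{and}\qquad\Pr[MST(V(p))\not\subseteq Q]\le kn\,b^{1-k}.$$

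*Proof.* Give each vertex v an independent uniform vector $y_v\in\mathbf F_b^k$. Let Z contain one nonzero vector from each one-dimensional subspace of $\mathbf F_b^k$, so that $|Z|\ge b^{k-1}$. Define

$$W_z=\{v: y_v\cdot z\ne0\},\qquad Q=\bigcup_{z\in Z}MST(W_z).$$

Each $W_z$ is distributed as $V(p)$. These sets are pairwise independent, because any two members of Z are linearly independent.

We claim that $|Q|\le kn$ for every choice of the vectors $y_v$. Orient the edges arbitrarily, and associate with $(s,t)$ the linear form

$$L_{st}(\xi)=\xi_s\cdot y_t-\xi_t\cdot y_s$$

on the kn-dimensional space $(\mathbf F_b^k)^V$. Suppose that $(u,v)\in MST(W_z)$. Let C be the set of vertices reachable from u in $G[W_z]$ along edges lighter than $(u,v)$, so that $v\notin C$. Set $\xi_w=(y_w\cdot z)z$ for $w\in C$, and $\xi_w=0$ otherwise. Then

$$L_{st}(\xi)=(y_s\cdot z)(y_t\cdot z)\,(\mathbf 1_C(s)-\mathbf 1_C(t)).$$

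This is nonzero for $(u,v)$. It vanishes for every lighter edge, since such an edge either has an endpoint outside $W_z$ or has both endpoints on the same side of C. Thus $L_{uv}$ is not a combination of the forms of lighter edges. The forms of the edges in Q are therefore linearly independent, which proves the claim.

For an edge a, let $\pi_a=\Pr[a\in MST(V(p))]$, and let X count the $z\in Z$ with $a\in MST(W_z)$. Its mean is $\mu=|Z|\pi_a$, and pairwise independence gives $\mathbf E X^2\le\mu+\mu^2$. By Cauchy–Schwarz, $\Pr[a\in Q]\ge\mu/(1+\mu)$, or equivalently $\mu\Pr[a\notin Q]\le\Pr[a\in Q]$. Summing over a,

$$\mathbf E\sum_{a\notin Q}\pi_a\le\frac{\mathbf E|Q|}{|Z|}\le kn\,b^{1-k}.$$

Fix vectors $y_v$ for which the sum is at most its mean, and apply the union bound. ∎

For matroids, no restriction on p is needed.

THEOREM 4.2. *For every weighted matroid of rank n, $0<p<1$ and integer $k\ge1$, there is a set $Q\subseteq E$ with*

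$$|Q|\le kn+\lceil n/p\rceil\qquad\text{and}\qquad\Pr[MB(E(p))\not\subseteq Q]\le n\,b^{-k}.$$

*Proof.* Given subsets $F_1,\dots,F_r$ of E, let I be the set of elements that are free for at least one $F_i$ and belong to every $F_i$ for which they are free. We claim that I is independent. For every i, each element of I is spanned by the elements of $F_i$ no heavier than itself. If I contained a circuit, the heaviest element of that circuit would therefore be spanned by strictly lighter elements of every $F_i$. It would be free for no $F_i$, a contradiction.

Let $\sigma_a$ be the probability that a is free for $E(p)$. Take the $F_i$ to be independent copies of $E(p)$, and let their number be Poisson with mean $\lambda$. Among the samples for which a is free, the numbers that contain a and that omit a are independent Poisson variables, with means $\lambda p\sigma_a$ and $\lambda\sigma_a/b$. We have $a\in I$ exactly when the first is positive and the second is zero. Hence

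$$\sum_a\left(e^{-\lambda\sigma_a/b}-e^{-\lambda\sigma_a}\right)=\mathbf E|I|\le n.\tag{4.1}$$

Put $t_a=1-e^{-b^k\sigma_a}$. The sum of (4.1) over $\lambda=b,b^2,\dots,b^k$ telescopes. Since also $\sum_a(1-e^{-\sigma_a})\le\sum_a\sigma_a\le n/p$, we obtain

$$\sum_a t_a\le kn+n/p.$$

For $\lambda=b^k$, the summand in (4.1) equals $(1-t_a)(e^{\lambda p\sigma_a}-1)\ge(1-t_a)\lambda p\sigma_a$. Therefore

$$\sum_a(1-t_a)\,p\sigma_a\le n\,b^{-k}.$$

Let Q consist of the $N=kn+\lceil n/p\rceil$ elements with the largest $\sigma_a$, or of all elements if there are fewer. Among the vectors $t\in[0,1]^E$ with sum at most N, the indicator of Q minimizes the last sum. Thus $\sum_{a\notin Q}p\sigma_a\le nb^{-k}$. As $p\sigma_a=\Pr[a\in MB(E(p))]$, the union bound finishes the proof. ∎

For fixed p and $c>0$, take $k=\lceil(c+1)\log_b n+2\log_b\ln n\rceil+1$ in either theorem. For large n, this gives $|Q|\le(c+1+o(1))n\log_b n$ and failure probability below $n^{-c}$.

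## 5 A lower bound

One example shows that the constant $c+1$ cannot be improved in either model. As in [3, Section 5], we find many independent events, each of which forces an omitted edge into the forest.

In $K_n$, choose $\lfloor n/s\rfloor$ disjoint groups of $s=\lceil\ln^2n\rceil$ vertices. Number the vertices of each group $1,\dots,s$, and let the weights of its edges $(i,j)$, $i<j$, increase in lexicographic order. Make all remaining edges heavier than these.

LEMMA 5.1. *Fix $c\ge0$, $K>0$ and $p_0>0$, and let $p\in[p_0,1)$, possibly depending on n. In either the vertex or the edge case on this graph, if Q contains the minimum spanning forest with probability at least $\exp(-Kn^{-c})$, then*

$$|Q|\ge(c+1-o(1))\,n\log_b n.$$

*Proof.* Let $\ell=\lfloor\log_b(n^{c+1}/\ln^4n)\rfloor+1$, so that $\ell=O(\ln n)=o(s)$. Call an edge $(i,j)$ of a group *early* if $i\le\ell<j$. In either model, an early edge $(i,j)$ is the lightest surviving edge at j with probability at least

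$$p^2(1-p)^{\ell-1}\ge p_0^2\,n^{-c-1}\ln^4n.$$

This event puts the edge in the minimum spanning forest, and it depends only on the sampling inside the group.

Suppose that Q omits an early edge in at least $n/\ln^3n$ groups. By independence, Q then succeeds with probability at most $\exp(-p_0^2n^{-c}\ln n)$, which contradicts the hypothesis for large n. Hence Q contains all $\ell(s-\ell)$ early edges in $(1-o(1))n/s$ groups. It follows that

$$|Q|\ge(1-o(1))\,n\ell\ge(c+1-o(1))\,n\log_b n.\qquad∎$$

For $c>0$, the hypothesis covers every failure probability that is $O(n^{-c})$. For $c=0$, it covers every success probability bounded away from zero.

## References

[1] S. Dughmi, Y. H. Kalayci and N. Patel: On sparsification of stochastic packing problems, arXiv:2211.07829 (2022).

[2] S. Foucart and H. Rauhut: A Mathematical Introduction to Compressive Sensing, Birkhäuser 2013.

[3] M. X. Goemans and J. Vondrák: Covering minimum spanning trees of random subgraphs, Proc. 15th ACM-SIAM Symposium on Discrete Algorithms, 2004.

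[4] M. X. Goemans and J. Vondrák: Covering minimum spanning trees of random subgraphs, Random Structures and Algorithms 29 (2006), 257–276.

[5] M. Hajiaghayi and D. Mittal: Weighted Steiner tree in subexponential time, arXiv:2612.02338 (2026).

[6] G. Kalai: Hyperconnectivity of graphs, Graphs and Combinatorics 1 (1985), 65–79.

[7] D. R. Karger, P. N. Klein and R. E. Tarjan: A randomized linear-time algorithm to find minimum spanning trees, J. ACM 42 (1995), 321–328.

[8] G. B. Sorkin, A. Steger and R. Zenklusen: A tight bound on the collection of edges in MSTs of induced subgraphs, arXiv:0705.2439 (2007).
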